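# Repairing Approximators for Maximal Efficiency and Equity at Every Admission Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the screening model of Kleinberg and Mullainathan, in which calibrated scores, called *approximators*, are compared at all admission rates at once. They proved that every simple approximator can be improved in both efficiency and equity. They left open which approximators cannot be so improved, and whether these *maximal* approximators can be recognized or constructed efficiently. We answer these questions using geometric repair. We characterize maximality by a combinatorial condition that can be checked in linear time, and we repair any approximator into a maximal one in polynomial time. The main tool is that every attainable score distribution is realized by an approximator that is the most equitable at every rate simultaneously. This holds exactly when the model's disadvantage condition holds in its weak form.

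## 1 Introduction

Institutions often choose a scoring rule before they know how many applicants they can admit. One rule is then clearly better than another only if it does as well at every admission rate. Kleinberg and Mullainathan [1] formalized this comparison for two objectives: *efficiency*, the average productivity of those admitted, and *equity*, the share of them from a disadvantaged group. Their rules pool applicants into cells and score each cell by its average productivity. They showed that every nontrivial simple rule, such as a shallow decision tree, can be strictly improved in both objectives.

This tells a designer to use a *maximal* rule, one with no strict improvement. However, [1] obtains maximal improvements only nonconstructively, under a cap on the number of cells. It leaves open how to characterize, recognize and construct maximal rules, and how to describe the improvements of a given rule. Optimizing each rate separately does not work, because the admitted sets must be nested and the cells must appear in order of their true averages. This raises the question: *Which scoring rules cannot be improved across all admission rates, and can we find them efficiently?*

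**Our Work.** Our starting point is an idea that Kwegyir-Aggrey et al. [2] used to equalize error rates. They control all thresholds at once by moving each group's score distribution monotonically, and they interpolate quantile functions, an operation known as *geometric repair*, to make the problem convex. Carrying this idea to calibrated rules gives four results. **(1)** We characterize maximal approximators, including those with tied or randomized cells (Theorem 4.1). **(2)** We show that each attainable score distribution has a greatest equity curve, given in closed form (Theorem 4.2). **(3)** We determine which efficiency curves the improvements of an approximator can have, and at which rates they can gain (Theorem 4.3). **(4)** We recognize maximality in linear time and construct maximal improvements in polynomial time (Theorem 5.1). If randomized cells are forbidden, deciding whether an improvement exists is NP-complete (Theorem 5.2).

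## 2 Background

Each applicant has one of $m$ feature vectors and belongs to an advantaged group $A$ or a disadvantaged group $D$. Feature vector $j$ has productivity $f_j$ in both groups, with $f_1>\dots>f_m$. A *row* is a pair $(j,\gamma)$ with $\gamma\in\{A,D\}$. It has mass $\mu_{j\gamma}>0$, and the masses sum to $1$. The groups have masses $\rho_A$ and $\rho_D$. A set of applicants is a vector $0\le x\le\mu$ indexed by rows. Unless stated otherwise, we assume the following.

**Assumption 2.1 (Disadvantage).** The ratio $\mu_{jA}/\mu_{jD}$ is nonincreasing in $j$.

In [1] the ratio is strictly decreasing, $m$ is a power of two, and averages of sets of rows satisfy a genericity condition. We need none of these additional conditions.

### 2.1 Approximators and Their Improvements

**Definition 2.1 (Approximator).** An approximator $g$ is an ordered list of nonzero vectors $\phi_1,\dots,\phi_d\ge0$, called *cells*, that sum to $\mu$ and whose *scores* (average productivities) are nonincreasing. It is *discrete* if no row is divided between cells.

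At rate $r\in[0,1]$ we admit cells in order, taking the last one proportionally, until mass $r$ is reached. Write $x_g(r)$ for the admitted set. The rates at which cells begin or end are *breakpoints*. A *block* is a maximal run of cells with equal scores. We identify cells and blocks with their closed intervals of rates.

Let $V_g(r)$ be the total productivity of $x_g(r)$, and let $W_g(r)$ be its mass from group $D$. Efficiency and equity are $V_g(r)/r$ and $W_g(r)/r$.

**Definition 2.2 (Improvement).** An approximator $h$ *weakly improves* $g$ if $V_h\ge V_g$ and $W_h\ge W_g$ on $[0,1]$. It *strictly improves* $g$ if, in addition, both inequalities are strict at some common rate. We call $g$ *maximal* if it has no strict improvement. We call it *Pareto optimal* if every weak improvement has the same two curves, which is a stronger property.

**A Note on the Number of Cells.** In [1], approximators have at most $B$ cells, for an unspecified $B\ge 2m$. We allow any finite number. By Proposition 3.2, the two notions of maximality agree for every approximator with fewer than $B$ cells. They also agree for every discrete approximator, since one with $2m$ cells has the largest possible efficiency at every rate. For other approximators with exactly $B$ cells, our condition is sufficient for maximality under the cap, but we do not claim it is necessary. Our construction respects the cap whenever $B\ge14d+2m$.

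## 3 A Distributional View of Admission

The slope of $V_g$ at $r$ is the score of the marginal applicant. So $V_g'$ is the quantile function of the scores, read from the top, and fixing $V_g$ amounts to fixing the score distribution.

Let $V_0,W_0$ be the curves of the approximator that lists the rows singly in the order $(1,D),(1,A),(2,D),(2,A),\dots$ No set of mass $r$ has productivity above $V_0(r)$. Throughout, piecewise linear functions are continuous and have finitely many pieces.

**Definition 3.1.** An *efficiency curve* is a concave piecewise linear function $V\le V_0$ with equality at $0$ and $1$. Its *blocks* are the maximal intervals on which it is affine. A *schedule* is a piecewise linear function $W$ with slopes in $[0,1]$, $W(0)=0$ and $W(1)=\rho_D$.

Every $V_g$ is an efficiency curve, and every $W_g$ is a schedule.

We next record what is possible at a single rate. Let $L_\gamma(t)$ be the total productivity of the most productive mass $t$ of group $\gamma$. Call $w$ *feasible* at $r$ if $\max\{0,r-\rho_A\}\le w\le\min\{r,\rho_D\}$. With maxima taken over feasible values, define

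$$U(r,w)=L_A(r-w)+L_D(w),$$

$$\Phi(r,w)=\max_{w'\ge w}U(r,w'),\qquad c_V(r)=\max\{w:U(r,w)\ge V(r)\}.$$

A set of mass $r$ with mass $w$ from $D$ has productivity at most $U(r,w)$. Equality holds exactly when it consists of the top of each group. Thus $\Phi$ is the best efficiency under an equity requirement, and $c_V$ is the best equity under an efficiency requirement.

The function $U(r,\cdot)$ is concave and is maximized at $W_0(r)$, so $\Phi(r,w)=U(r,\max\{w,W_0(r)\})$. For any efficiency curve $V$ and schedule $W$, the definitions give

$$W\le c_V\iff V\le\Phi(\cdot,W(\cdot)).\tag{1}$$

### 3.1 Geometric Repair of Approximators

**Definition 3.2 (Geometric Repair).** For approximators $g,h$ and $\lambda\in[0,1]$, let $g_\lambda$ be the rule that admits $(1-\lambda)x_g(r)+\lambda x_h(r)$ at rate $r$.

**Proposition 3.1.** *The rule $g_\lambda$ is an approximator. Its curves are $(1-\lambda)V_g+\lambda V_h$ and $(1-\lambda)W_g+\lambda W_h$.*

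The score quantile functions are averaged, so the score distribution of $g_\lambda$ is the Wasserstein barycenter used in [2]. The weak improvements of an approximator form a convex set under this operation. We can therefore seek gains in efficiency and in equity separately, and then combine them. The same parametrization by rates shows that one extra cell suffices for a strict improvement.

**Proposition 3.2.** *If $g$ is not maximal, then it has a strict improvement whose breakpoints are those of $g$ and the midpoint of one cell, with both gains strict at that midpoint. This does not require Assumption 2.1.*

On fixed breakpoints all constraints are linear in the cells. So $d$ linear programs decide maximality for any population. Under Assumption 2.1 there is an explicit answer.

## 4 Characterizing Maximal Approximators with Geometric Repair

We first state the characterization, and then give the two results from which it follows.

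### 4.1 Defining Cuts

A row is *admitted* at rate $r$ if $x_g(r)$ contains some of it. It is *rejected* if $x_g(r)$ does not contain all of it. A row can be both.

**Definition 4.1 (Cut).** A rate $r$ is a *cut* of $g$ if, whenever a rejected row is more productive than an admitted row, the rejected row is in $A$ and the admitted row is in $D$. The cut is *strict* if every rejected row of $D$ is strictly less productive than every admitted row of $A$.

At a cut, $g$ applies one productivity threshold to each group, and the threshold for $D$ is no higher than that for $A$. The rates $0$ and $1$ are always strict cuts.

**Theorem 4.1.** *An approximator is maximal if and only if each of its cells $[p,q]$ satisfies at least one of the following:*

- *(a) the interior of its block contains a cut;*
- *(b) there is a strict cut $t\le p$ such that only members of $D$ enter between rates $t$ and $q$;*
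- *(c) there is a strict cut $t\ge q$ such that only members of $A$ enter between rates $p$ and $t$.*

Maximality thus depends only on which rows meet which cells and on which scores are tied.

### 4.2 How Full Repair Enables the Characterization

The best single-rate equity $c_V$ need not be a schedule, because the sets attaining it need not be nested. The largest schedule below it is

$$W^*_V(r)=\min_{t\in[0,1]}\big\{c_V(t)+(r-t)_+\big\}.\tag{2}$$

Lemma A.4 gives a finite formula for this function. The next theorem says that nesting is the only obstruction. Requiring the cells to have the prescribed scores costs no further equity.

**Theorem 4.2 (Full Repair).** *Let $V$ be an efficiency curve with $b$ blocks. There is an approximator with at most $3b+2m$ cells whose curves are exactly $V$ and $W^*_V$. Every approximator $h$ with $V_h\ge V$ satisfies $W_h\le W^*_V$.*

The proof admits each group in order of productivity, following the schedule $W_V^*$. Where the resulting efficiency exceeds $V$, it pools applicants to restore the prescribed scores. Assumption 2.1 forces each such stretch to lie within one group, so pooling leaves equity unchanged. The assumption cannot be weakened.

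**Proposition 4.1.** *If Assumption 2.1 fails, there are approximators $g,h$ with $V_h\ge V_g$ such that no approximator has efficiency curve $V_g$ and equity curve at least $W_h$.*

### 4.3 The Improvements of a Given Approximator

We associate two sets of *frozen* rates with $g$.

- $F_{\rm eff}$ consists of all cuts, together with all blocks whose interior contains a cut.
- $F_{\rm eq}$ consists of the rates $r$ for which there is a strict cut $t\le r$ with only $D$ entering on $[t,r]$, or a strict cut $t\ge r$ with only $A$ entering on $[r,t]$.

**Theorem 4.3.** *Let $g$ have curves $V$ and $W$.*

1. *The efficiency curves of its weak improvements are exactly the concave piecewise linear $\widetilde V$ with $V\le\widetilde V\le\Phi(\cdot,W(\cdot))$. For each of them, the greatest attainable equity curve is $W^*_{\widetilde V}$.*
2. *Every weak improvement $h$ has $V_h=V$ on $F_{\rm eff}$ and $W_h=W$ on $F_{\rm eq}$.*
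3. *Some weak improvement $h$ has $V_h>V$ everywhere outside $F_{\rm eff}$ and $W_h>W$ everywhere outside $F_{\rm eq}$.*

The improvement in part 3 is the geometric repair halfway between two fully repaired approximators. One gains efficiency and the other gains equity.

## 5 Algorithms to Recognize and Construct Maximal Approximators

Inputs are rational, and $g$ is given by its $d$ cells.

**Algorithm 1: Recognizing Maximality**

1. For each cell, find its score and its most and least productive row in each group.
2. Using prefix minima and suffix maxima, mark the cuts and strict cuts among the breakpoints and the midpoints of cells.
3. Check (a), (b) and (c) by scanning the cells in both directions.

The construction uses a function $\psi$ that is positive exactly outside $F_{\rm eff}$. On a block whose interior contains a cut, set $\psi=0$. On any other block, let $\psi$ be affine on each half and equal to $1$ at the midpoint. At an endpoint of such a block, set $\psi=0$ if the endpoint lies in $F_{\rm eff}$, and $\psi=1$ otherwise.

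**Algorithm 2: Repair to a Pareto Optimal Approximator**

1. Find the largest $\varepsilon\le1$ for which $V_g+\varepsilon\psi$ is concave and at most $\Phi(\cdot,W_g(\cdot))$. Set $V_1=V_g+\varepsilon\psi/2$.
2. Set $W_1=W^*_{V_1}$ and $u(r)=U(r,W_1(r))$. Initialize $V_2=V_1$.
3. Process the maximal open intervals $(p,q)$ on which $u>V_1$ one at a time. Let $\ell_p$ be the line extending the current piece of $V_2$ just left of $p$, and $\ell_q$ the line extending the piece just right of $q$. Replace $V_2$ on $[p,q]$ by $\min\{u,\ell_p,\ell_q\}$. Omit $\ell_p$ if $p=0$ and $\ell_q$ if $q=1$.
4. **Output** cells with curves $V_2,W_1$, found by linear programming with the kinks of these curves as breakpoints.

**Theorem 5.1.** *Algorithm 1 decides maximality in $O(dm)$ arithmetic operations. Algorithm 2 runs in polynomial time and returns a Pareto optimal weak improvement of $g$ with at most $14d+2m$ cells. Its output gains in both objectives at every rate where any weak improvement does. In particular, it strictly improves $g$ unless $g$ is maximal.*

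Geometric repair divides rows between cells. If this is forbidden, the problem becomes hard.

**Theorem 5.2.** *It is NP-complete to decide whether a discrete approximator has a discrete strict improvement. This holds even under the additional conditions of [1].*

## 6 A Worked Example

Take 80 applicants, each with productivity $1$ (high) or $0$ (low). Group $A$ has 30 high and 10 low applicants, and group $D$ has 10 high and 30 low. Measure rates in people, and let $g$ be the lottery, which has a single cell. Then $V_g(r)=W_g(r)=r/2$. Its only cuts are $0$ and $80$, so it is not maximal.

Algorithm 2 gives $V_1$ slope $5/8$ on $[0,40]$ and slope $3/8$ on $[40,80]$. It then finds $W_1(r)=\min\{r,\ 40,\ 10+r-V_1(r)\}$, and Step 3 changes nothing. The output is:

| Rates | High $D$ | Low $D$ | High $A$ | Low $A$ | Score |
|---|---|---|---|---|---|
| 0–16 | 10 | 6 | 0 | 0 | 5/8 |
| 16–40 | 0 | 9 | 15 | 0 | 5/8 |
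| 40–64 | 0 | 15 | 9 | 0 | 3/8 |
| 64–80 | 0 | 0 | 6 | 10 | 3/8 |

Both objectives rise at every interior rate. When half the applicants are admitted, each rises from $1/2$ to $5/8$. Every rate in $[16,64]$ is a strict cut, so (a) certifies maximality. The first cell mixes high and low members of one group. A Pareto optimal approximator therefore need not be optimal at each rate separately.

## 7 Discussion and Related Work

We have characterized maximal approximators and shown that they can be recognized and constructed efficiently, with no cap on the number of cells. We have not settled maximality relative to a cap that the approximator already exhausts.

The model and the questions are due to Kleinberg and Mullainathan [1], whose work is the closest to ours. They prove that maximal improvements exist under a cap and that simple approximators are never maximal. We know of no later characterization. Their proof also compares group averages through the likelihood ratio, as Lemma A.2 does.

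Geometric repair was introduced by Feldman et al. [3]. Kwegyir-Aggrey et al. [2] used its convexity to reduce disparities at all thresholds. Their repaired scores need not be calibrated, and they do not consider this dominance order.

For a single decision, the optimality of group-specific thresholds is well known [4, 5], and Lemma A.3 is a form of it. Related work in information design studies frontiers of expected group payoffs [6, 7] and pooling under differing priors [8]. Those objectives are expectations, whereas Theorem 4.2 optimizes a whole curve pointwise. Lemma A.1 is the classical majorization theorem [9, 10], included with a standard proof.

## A Additional Background on Sorted Populations

### A.1 Splitting and Averaging

**Lemma A.1.** *Let $P$ be a set of applicants of mass $M$, and let $L_P(t)$ be the productivity of its top mass $t$. Let $V\le L_P$ be concave on $[0,M]$, with equality at both ends, and affine between consecutive points of a finite grid containing $0$ and $M$. Then $P$ splits into cells whose masses are the grid lengths and whose scores are the corresponding slopes of $V$.*

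*Proof.* We use induction on the number of grid intervals. The case of one interval is immediate. Let the first interval have length $\ell$ and slope $\theta$, and sort $P$ by decreasing productivity. Its top window of mass $\ell$ has average at least $\theta$. Its bottom window has average at most $V(M)/M\le\theta$. By continuity, some window $[s,s+\ell]$ has average $\theta$. Make this the first cell, and call the remainder $P'$.

For $t\ge s$,
$$L_{P'}(t)=L_P(t+\ell)-\theta\ell\ge V(t+\ell)-V(\ell),$$
with equality at $t=M-\ell$. Everyone before the window has productivity at least $\theta$, so for $t\le s$,
$$L_{P'}(t)\ge\theta t\ge V(t+\ell)-V(\ell).$$
The induction hypothesis applies to $P'$. ∎

Let $A_j$ and $D_j$ be the masses of the first $j$ rows of the two groups, with $A_0=D_0=0$. Call a pair $(\alpha,\beta)\in[0,\rho_A]\times[0,\rho_D]$ *favorable* if, for every $j$, the inequality $\alpha>A_{j-1}$ implies $\beta\ge D_j$.

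The pair $(r-W_0(r),W_0(r))$ is favorable. Decreasing $\alpha$ or increasing $\beta$ preserves the property. Hence $(r-w,w)$ is favorable for every feasible $w\ge W_0(r)$.

**Lemma A.2.** *If $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ are favorable, with $\alpha_0<\alpha_1$ and $\beta_0<\beta_1$, then*
$$\frac{L_D(\beta_1)-L_D(\beta_0)}{\beta_1-\beta_0}\le\frac{L_A(\alpha_1)-L_A(\alpha_0)}{\alpha_1-\alpha_0}.$$

*Proof.* Let $\Gamma$ interpolate linearly between the points $(A_j,D_j)$. It is strictly increasing, and $L_D'(\Gamma(\alpha))=L_A'(\alpha)$ almost everywhere. Favorable pairs satisfy $\beta\ge\Gamma(\alpha)$.

Chord slopes of the concave function $L_D$ are nonincreasing in each endpoint. So the left side is at most the chord slope over $[\Gamma(\alpha_0),\Gamma(\alpha_1)]$, which equals
$$\frac{\int_{\alpha_0}^{\alpha_1}L_A'\,\Gamma'}{\int_{\alpha_0}^{\alpha_1}\Gamma'}.$$
Here $L_A'$ is nonincreasing, and $\Gamma'$ is nondecreasing by Assumption 2.1. By Chebyshev's integral inequality, this weighted average of $L_A'$ is at most its unweighted average. ∎

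### A.2 Cuts and the Single-Rate Frontier

For an efficiency curve $V$ and a schedule $W$, call $t$ an *anchor* of $(V,W)$ if $U(t,W(t))=V(t)$ and $U(t,w)<V(t)$ for every feasible $w>W(t)$. Both $0$ and $1$ are anchors.

**Lemma A.3.** *A rate $t$ is a cut of $g$ if and only if $V_g(t)=\Phi(t,W_g(t))$. It is a strict cut if and only if it is an anchor of $(V_g,W_g)$.*

*Proof.* Each of the four conditions requires $x_g(t)$ to consist of the top of each group, which is equivalent to $V_g(t)=U(t,W_g(t))$. Assume this holds.

If $W_g(t)=\min\{t,\rho_D\}$, then no row of $A$ is admitted or no row of $D$ is rejected, and all four conditions hold. Otherwise, the right derivative of $U(t,\cdot)$ at $W_g(t)$ is the productivity of the best rejected row of $D$ minus that of the worst admitted row of $A$. Since $U(t,\cdot)$ is concave and piecewise linear, the first two conditions each say that this derivative is nonpositive. The last two each say that it is negative. ∎

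**Lemma A.4.** *Let $V$ be an efficiency curve, and put $\kappa_{j\gamma}=\sum_{l<j}\mu_{l\gamma}(f_l-f_j)$.*

1. *We have*
$$c_V(r)=\min\Big\{r,\ \rho_D,\ \min_{i<j}\frac{\kappa_{iA}+\kappa_{jD}+f_ir-V(r)}{f_i-f_j}\Big\}.$$
*The minimum in (2) is attained at $t=r$ or at an endpoint of a block.*
2. *$W^*_V$ is the largest schedule below $c_V$. It is concave on each block, and $W^*_V\ge W_0$.*
3. *Let $W\le c_V$ be a schedule. Then $W(r)=W^*_V(r)$ if and only if $W(r)=W(t)+(r-t)_+$ for some anchor $t$ of $(V,W)$.*

The last equation says that $W$ has slope $1$ on $[t,r]$ if $t\le r$, and slope $0$ on $[r,t]$ if $t\ge r$.

*Proof.* (1) Since $L_\gamma(s)=\min_j(\kappa_{j\gamma}+f_js)$, the condition $U(r,w)\ge V(r)$ is the system
$$\kappa_{iA}+\kappa_{jD}+f_ir-(f_i-f_j)w\ge V(r)\qquad\text{for all }i,j.$$
It has the feasible solution $W_0(r)$. Its largest feasible solution is therefore the least of the upper bounds on $w$, which is the stated formula.

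Thus $c_V$ is piecewise linear and concave on each block. As a function of $t$, the expression in (2) is concave between consecutive points among $r$ and the block endpoints. It attains its minimum at one of those points.

(2) By part 1, on each block $W^*_V$ is the minimum of $c_V$ and finitely many affine functions. It is therefore piecewise linear and concave there. By (2), it is nondecreasing and $1$-Lipschitz. Every schedule $W\le c_V$ satisfies
$$W(r)\le W(t)+(r-t)_+\le c_V(t)+(r-t)_+\qquad\text{for all }t,\tag{3}$$
so $W\le W^*_V$. In particular $W_0\le W^*_V\le c_V$, which gives the required values at $0$ and $1$.

(3) At an anchor, $W(t)=c_V(t)$. The stated equation then gives $W(r)\ge W^*_V(r)$, and equality follows from part 2.

Conversely, suppose $W(r)=W^*_V(r)$, and let $t$ attain the minimum in (2). If $c_V(t)=t$, then $0$ also attains it. If $c_V(t)=\rho_D$, then $1$ also attains it. So we may assume that $t\in\{0,1\}$ or $c_V(t)<\min\{t,\rho_D\}$. In either case $U(t,c_V(t))=V(t)$, using continuity in the second case. Equality holds throughout (3). This gives the stated equation and $W(t)=c_V(t)$, so $t$ is an anchor. ∎

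## B Proofs

### B.1 Proof of Proposition 3.1

The averaged path is coordinatewise nondecreasing from $0$ to $\mu$ and has mass $r$ at rate $r$. It is affine between consecutive points in the union of the two sets of breakpoints. Take its increments as cells. Productivity and mass from $D$ are linear in the admitted set, which gives the stated curves. An average of concave functions is concave, so the scores are nonincreasing. ∎

### B.2 Proof of Proposition 3.2

To *pool* $h$ on a finite grid containing $0$ and $1$, replace $x_h$ by its linear interpolation on that grid. The result is an approximator, because successive chords of $V_h$ have nonincreasing slopes. If $h$ weakly improves $g$ and the grid contains the breakpoints of $g$, the pooled rule still weakly improves $g$.

Let $h$ be a strict improvement with both gains positive at $r^*$. Pool it on $r^*$ and the breakpoints of $g$. On a cell of $g$ containing $r^*$, both gains are nonnegative at the ends, positive at $r^*$, and affine in between. So both are positive at the midpoint. Now pool on that midpoint and the breakpoints of $g$. ∎

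### B.3 Proof of Theorem 4.2

If $V_h\ge V$, then $U(r,W_h(r))\ge V(r)$ for all $r$. So $W_h\le c_V$, and Lemma A.4 gives $W_h\le W^*_V$.

For the construction, write $W=W^*_V$. Let $y(r)$ consist of the top mass $r-W(r)$ of $A$ and the top mass $W(r)$ of $D$. This path is nondecreasing and piecewise linear. Its productivity is $u(r)=U(r,W(r))$. Since $W_0\le W\le c_V$, concavity of $U(r,\cdot)$ gives $u\ge V$. Call the maximal open intervals on which $u>V$ *gaps*. At their endpoints $u=V$.

**Step 1: Only one group enters during a gap.** Let $(p,q)$ be a gap. It contains no anchor. By Lemma A.4(3), for each $r\in(p,q)$ the schedule $W$ has slope $1$ on $[p,r]$ or slope $0$ on $[r,q]$. Hence there is $s\in[p,q]$ such that only $D$ enters on $[p,s]$ and only $A$ enters on $[s,q]$.

Suppose $p<s<q$. Then $u(s)>V(s)$, and concavity of $V$ gives
$$\frac{u(s)-u(p)}{s-p}>\frac{V(s)-V(p)}{s-p}\ge\frac{V(q)-V(s)}{q-s}>\frac{u(q)-u(s)}{q-s}.$$
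So the members of $D$ in $y(q)-y(p)$ have a higher average than the members of $A$. But $W\ge W_0$, so $(p-W(p),W(p))$ and $(q-W(q),W(q))$ are favorable. This contradicts Lemma A.2.

**Step 2: A grid.** On each block $W$ is concave. The block thus consists of a part of slope $1$, a middle part with slopes in $(0,1)$, and a part of slope $0$. Any of these may be empty. Let $R$ contain the endpoints of all these parts. For $1\le j<m$, add the first rate at which $r-W(r)$ reaches $A_j$ and the first at which $W(r)$ reaches $D_j$. Then $R$ divides $[0,1]$ into at most $3b+2m$ intervals. On each, $y$ draws from at most one row $(i,A)$ and one row $(j,D)$.

We claim that $y$ is affine on each interval. This is clear where $W$ has slope $0$ or $1$. In a middle part both rows enter, so $u=V$ by Step 1. At interior rates we have $r-W(r)>A_{i-1}$ and $W(r)<D_j$, so favorability gives $j>i$. The equation $(1-W')f_i+W'f_j=V'$ then forces $W'$ to be constant, which proves the claim.

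It follows that gaps have their endpoints in $R$. There are at most $2b$ gaps. Indeed, $u-V$ is concave and nonnegative on each part of slope $0$ or $1$, so each gap contains the whole interior of one such part.

**Step 3: The cells.** On each interval of $R$ outside the gaps, use the increment of $y$ as a cell. On a gap $(p,q)$, the set $P=y(q)-y(p)$ lies in one group, so $L_P(t)=u(p+t)-u(p)$. Apply Lemma A.1 to $P$ and $t\mapsto V(p+t)-V(p)$, with the grid induced by $R$. The resulting cells lie in that same group, so they reproduce both $V$ and $W$ on $[p,q]$.

All the cells together sum to $\mu$. Their scores are the successive slopes of $V$, which are nonincreasing. ∎

### B.4 Proof of Proposition 4.1

Choose $j$ with $\mu_{jA}/\mu_{jD}<\mu_{j+1,A}/\mu_{j+1,D}$. Let $g$ have one cell per feature vector, except that $j$ and $j+1$ share a cell $[p,q]$. In that cell $D$ has a higher average than $A$. Let $h$ split it into its $D$ part $[p,s]$, followed by its $A$ part. Both scores lie between $f_{j+1}$ and $f_j$, so $h$ is an approximator. Also $V_h\ge V_g$, with strict inequality at $s$.

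Any approximator with efficiency curve $V_g$ admits the same sets as $g$ at $p$ and $q$, since these are the unique most productive sets of their masses. If its equity at $s$ is at least $W_h(s)$, it admits exactly the $D$ part on $[p,s]$. Its productivity at $s$ is then $V_h(s)>V_g(s)$, a contradiction. ∎

### B.5 Proof of Theorem 4.3

(1) A weak improvement $h$ satisfies
$$V(r)\le V_h(r)\le U(r,W_h(r))\le\Phi(r,W(r)).\tag{4}$$
Conversely, any $\widetilde V$ as stated is an efficiency curve, since $V\le\widetilde V\le V_0$. By (1) and Lemma A.4, $W\le W^*_{\widetilde V}$. Theorem 4.2 supplies the improvement and shows that its equity curve is the greatest.

(2) By (4) and Lemma A.3, $V_h=V$ at every cut. On a block of $g$, the function $V_h-V$ is concave and nonnegative. If it vanishes at an interior point, it vanishes on the whole block. This proves the claim for $F_{\rm eff}$.

Lemmas A.3 and A.4(3) give
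$$F_{\rm eq}=\{r:W(r)=W^*_V(r)\}.\tag{5}$$
By Theorem 4.2, $W\le W_h\le W^*_V$. This proves the claim for $F_{\rm eq}$.

(3) The function $\psi$ of Section 5 is piecewise linear, concave on each block, and positive exactly outside $F_{\rm eff}$. The slope of $V$ drops strictly between blocks, so $V+\varepsilon\psi$ is concave for small $\varepsilon>0$.

The slack $\Phi(\cdot,W(\cdot))-V$ is nonnegative and piecewise linear. By Lemma A.3 it vanishes only at cuts, where $\psi=0$. Comparing the two functions at $0$, $1$ and their finitely many kinks shows that $\varepsilon\psi$ is at most the slack for small $\varepsilon>0$.

Fix any $\varepsilon>0$ with both properties. By part 1, some weak improvement has efficiency curve $V+\varepsilon\psi$. Another has curves $V$ and $W^*_V$. Let $h$ be their geometric repair with $\lambda=1/2$. By Proposition 3.1,
$$V_h=V+\tfrac{\varepsilon}{2}\psi,\qquad W_h\ge\tfrac12\,(W+W^*_V).$$
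Together with (5), this proves the claim. ∎

### B.6 Proof of Theorem 4.1

By Theorem 4.3, $g$ is maximal if and only if $F_{\rm eff}\cup F_{\rm eq}=[0,1]$. A cell satisfying (a) lies in $F_{\rm eff}$, and a cell satisfying (b) or (c) lies in $F_{\rm eq}$. So the conditions are sufficient.

Conversely, let $g$ be maximal, and let $[p,q]$ be a cell that fails (a). Its midpoint $r$ is not in $F_{\rm eff}$, so it is in $F_{\rm eq}$, witnessed by a strict cut $t$. Since (a) fails, $t\notin(p,q)$. If $t\le p$, then only $D$ enters on $[t,r]$. Cells are admitted proportionally, so only $D$ enters on $[t,q]$, which is (b). If $t\ge q$, the same argument gives (c). ∎

### B.7 Proof of Theorem 5.1

**Recognition.** All interior rates of a cell have the same admitted and rejected rows. It therefore suffices to test breakpoints and midpoints, and correctness follows from Theorem 4.1. Step 1 takes $O(dm)$ operations, and the other steps take $O(d)$.

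**The output exists and improves $g$.** By B.5, $\varepsilon>0$ and $V_1$ is the efficiency curve of the improvement $h$ constructed there. By Theorem 4.2, $W_1\ge W_h$. The intervals processed in Step 3 are the gaps of B.3 for $V_1$. Only one group enters on each, so $u$ is concave on each.

Consider one update, and assume inductively that $V_2$ is concave with $V_1\le V_2\le u$. The functions $u,\ell_p,\ell_q$ all lie above $V_2$, and $u=V_2$ at $p$ and $q$. So the update does not lower $V_2$, keeps it below $u$, and preserves continuity. The new function is concave on $[p,q]$. It is also concave across $p$ and $q$, because it lies below the extensions of the neighboring pieces.

The final $V_2$ is thus an efficiency curve with $V_1\le V_2\le u$. Lemma A.4 gives
$$W_1\le W^*_{V_2}\le W^*_{V_1}=W_1.$$
By Theorem 4.2, some approximator has curves $V_2,W_1$. Pooling it on their kinks shows that Step 4 is feasible. The output weakly improves $h$, so Theorem 4.3 gives the claims about its gains over $g$.

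**Pareto optimality.** Let $k$ weakly improve the output. Theorem 4.2 gives $W_k=W_1$, and hence $V_k\le u$. Outside the gaps this forces $V_k=V_2$.

Now consider the update of a gap $(p,q)$. The concave function $V_k$ lies above the version of $V_2$ current at that time, and agrees with it at $p$. If $p>0$, the left slope of $V_k$ at $p$ is therefore at most the slope of $\ell_p$. So $V_k\le\ell_p$ on $[p,q]$. Symmetrically, $V_k\le\ell_q$ there if $q<1$. Hence $V_k\le\min\{u,\ell_p,\ell_q\}$, which is the final $V_2$ on $[p,q]$. So $V_k=V_2$ everywhere.

**Size and time.** The curve $V_1$ has $b\le2d$ blocks. By B.3, the functions $V_1,W_1,u$ are affine on a common grid of at most $3b+2m$ intervals, and there are at most $2b$ gaps. On a gap, $V_2$ follows $\ell_p$, then $u$, then $\ell_q$, where any of these stretches may be empty. This adds at most two breakpoints per gap. So there are at most $7b+2m\le14d+2m$ cells.

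Steps 1 and 2 use a bounded number of compositions, comparisons and minima of polynomially many rational piecewise linear functions, by Lemma A.4(1). Each line used in Step 3 passes through $(p,V_1(p))$ or $(q,V_1(q))$. By induction, its slope is a slope of $V_1$ or one of the $f_j$. All numbers therefore have polynomial length, and the linear program in Step 4 has polynomial size. ∎

### B.8 Proof of Theorem 5.2

Two approximators can be compared at their breakpoints, so the problem is in NP. We reduce from PARTITION [11]: given positive integers $s_1,\dots,s_n$ with sum $2S$, where $S$ is an integer, decide whether some subset sums to $S$. Put $\eta=1/(16S)$ and $\delta=\eta/2$. We normalize the masses at the end.

**The instance.** We name rows by productivity and group, and form three cells.

- $C$ contains $n$ rows of $A$, with distinct productivities $z_i=1+i/(n+1)$ and masses $s_i/z_i$. It also contains $(-1+\delta,D)$ with mass $S$ and $(-3+\delta,D)$ with mass $S/3$.
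- $C^+$ contains $(3,A)$ and $(-1/2,D)$, with masses that give it score $\eta$.
- $C^-$ contains $(1/2,A)$ and $(-4,D)$, with masses that give it score $-\eta$.

Add feature vectors of productivity above $4$ until $m$ is a power of two. At most one row of each feature vector has a prescribed mass. We can therefore choose the remaining masses so that $\mu_{jA}/\mu_{jD}$ strictly decreases.

The approximator $g$ first lists the rows of the added feature vectors, then the remaining rows of $D$ with positive productivity. Next come $C^+,C,C^-$, and then the remaining rows of $A$. Rows outside the three cells are listed singly, in decreasing order of productivity. Every rate outside the interior of $C$ is a cut, and both ends of $C$ are strict cuts.

**A partition gives an improvement.** Pair each half of the partition with one of the two $D$ rows of $C$. Each half has mass in $(S/2,S)$, so one new cell has $D$ share above $1/2$ and the other has $D$ share below $2/5$. The score of each is $\delta$ times its $D$ share, which lies in $(-\eta,\eta)$. Replacing $C$ by these cells, with the larger share first, strictly improves $g$.

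**An improvement gives a partition.** Let $h$ be a discrete strict improvement. By Theorem 4.3(2), $V_h=V_g$ outside the interior of $C$, and $W_h=W_g$ at the ends of $C$. At each end, $h$ thus attains $U$ with the same group masses as $g$, so it admits the same set. That set is a union of whole rows, so both ends are breakpoints of $h$.

To gain anything, $h$ must split $C$ into at least two cells. By concavity their scores lie in $[-\eta,\eta]$. Take one of these cells. With $\delta$ replaced by $0$, its total productivity is an integer. Since $C$ has mass below $4S$, this integer has absolute value below $4S(\eta+\delta)<1$, so it is zero. A proper nonempty subset of $C$ with zero total contains exactly one row of $D$. Its rows of $A$ give a subset with sum $S$.

**Genericity.** The condition in [1] asks distinct sets of rows to have distinct averages, apart from the equalities forced when all their rows share one feature vector. After clearing denominators, each requirement says that a polynomial of degree at most three in the $N=3m$ masses and productivities does not vanish. This polynomial is nonzero. Otherwise the two sets would give every feature vector the same fraction of their mass, for all choices of masses. When at least two feature vectors are involved, varying the mass of a row that lies in only one of the sets rules this out.

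Add $\tau^{e_l}$ to the $l$-th parameter, where $e_l=l+Kl^2+K^2l^3$ and $K=3N^3+1$. A sum of at most three of these exponents determines the first three power sums of their indices, and hence the multiset of indices. Each requirement thus becomes a nonzero polynomial in $\tau$, of polynomial degree and coefficient length. By Cauchy's root bound, none of them vanishes at $\tau=2^{-T}$ for a sufficiently large $T$ polynomial in the input size.

The inequalities used in the reduction have margins at least inverse exponential in the input size, and the cuts depend only on the order of the productivities. Both directions therefore survive this perturbation for large enough polynomial $T$. ∎
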